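# Optimal sample sizes for passing from Huber's contamination to oblivious outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the five models of contamination ordered by Bateni and Dalalyan (2019), and ask how many observations are needed to carry a guarantee from Huber's model to each of the other four. We determine this number up to constants, in the worst case over decision problems with bounded loss. The main case is oblivious contamination, in which the outliers are arbitrary but independent of the inliers. Matching $n$ observations from Huber's model requires a sample size of order $n^{3/2}\log n$ at the same fixed contamination level, and of order $n\log n$ if the level is lowered by any fixed amount. A single formula covers all pairs of levels. It is attained by a filter that deletes and duplicates observations at random, which improves on the quadratic bound given by subsampling. Both orders are already necessary for testing problems on the probability simplex.

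**Contents.** 1. Introduction. 2. Comparing models of contamination. 3. Prior work. 4. Optimal sample sizes. 5. Illustration on uniformity testing. 6. Summary and conclusion. Appendices A–D.

## 1. Introduction

Suppose that a statistical procedure is known to perform well on $n$ independent observations from
$$(1-\varepsilon')P_\theta+\varepsilon' Q,$$
for every parameter $\theta$ and every distribution $Q$. This is Huber's contamination, in which the outliers are iid. Suppose that the available data consist instead of $N$ points, of which at most $\varepsilon N$ were fixed arbitrarily in advance, the others being drawn independently from $P_\theta$. This is oblivious contamination. A list of forged records inserted in a survey is an example, since the forger can avoid repetitions or impose quotas in a way that no iid mechanism does.

Bateni and Dalalyan (2019) placed these two models in a hierarchy of five. They showed that guarantees for the more general models carry over to Huber's, and that all five models give the same minimax rates for the mean on the probability simplex. We study the reverse direction, for arbitrary problems, through three questions.

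**Q1.** How large must $N$ be for every guarantee under Huber's contamination to carry over to a more general model?

**Q2.** How does the answer depend on the margin $\varepsilon'-\varepsilon$?

**Q3.** Does the same cost arise for tests on the probability simplex?

For $0<\varepsilon\le\varepsilon'\le 1/2$, we show that the necessary and sufficient sample size under oblivious contamination is of order
$$\bar N=n+\frac n\rho\,\log(1+n\varepsilon\rho),\qquad\text{where}\quad \rho=\varepsilon'-\varepsilon+\sqrt{\varepsilon/n}.\tag{1}$$
Here are three special cases.

| Contamination levels | Order of $\bar N$ |
|---|---|
| $\varepsilon<\varepsilon'$, both fixed | $n\log n$ |
| $\varepsilon=\varepsilon'$, fixed | $n^{3/2}\log n$ |
| $\varepsilon'=2\varepsilon$, possibly small | $n+(n/\varepsilon)\log(1+n\varepsilon^2)$ |

The upper bound involves neither the dimension nor the size of the sample space. With a fixed margin, the assumption that the outliers are iid is therefore never worth more than a logarithmic factor in sample size. Without a margin, it can be worth a polynomial factor. The answer to Q3 is positive in both cases.

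Section 2 sets up the comparison and settles its easy cases, and Section 3 reviews related work. The main theorems are stated in Section 4 and illustrated in Section 5. Section 6 concludes. All proofs are in the appendices.

## 2. Comparing models of contamination

A *decision problem* consists of a family $(P_\theta)_{\theta\in\Theta}$ of distributions on a measurable space, a space of actions, and a loss $\ell(\theta,\cdot)$ with values in $[0,1]$. Decision rules may be randomized. We identify the simplex $\Delta^{k-1}$ with the set of distributions on $k$ letters.

### 2.1 The five models

We use the terminology of Bateni and Dalalyan (2019). Under Huber's contamination (HC) at level $\varepsilon$, the $n$ observations are iid from $(1-\varepsilon)P_\theta+\varepsilon Q$ for some $Q$. This model grows with $\varepsilon$.

In the next three models, a deterministic set of at most $\varepsilon n$ indices carries the outliers. The remaining observations are iid from $P_\theta$ and independent of the outliers.

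- Under Huber's deterministic contamination (HDC), the outliers are iid.
- Under parameter contamination (PC), they are independent, and each is drawn from some member of the family.
- Under oblivious contamination (OC), their joint law is arbitrary.

Under adversarial contamination (AC), an adversary sees an iid sample from $P_\theta$ and replaces at most $\varepsilon n$ of its points.

For a model $\square$ and a rule $T$, let $R^\square(n,\varepsilon,T)$ be the supremum of $\mathbf E\,\ell(\theta,T)$ over $\theta$ and over the laws allowed by the model. The minimax risk is $\mathfrak R^\square(n,\varepsilon)=\inf_T R^\square(n,\varepsilon,T)$.

By conditioning, the supremum defining $R^{\rm OC}$ may be restricted to deterministic outliers. We always have $R^{\rm PC}\le R^{\rm OC}$, with equality when the family contains all point masses.

### 2.2 Equivalent sample size

Let $\delta\in(0,1/4]$ and $0<\varepsilon\le\varepsilon'\le1/2$. In the spirit of Le Cam (1964), define $N^\square_\delta=N_\delta^\square(n,\varepsilon,\varepsilon')$ as the smallest integer $N\ge1$ such that
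$$\mathfrak R^\square(N,\varepsilon)\le \mathfrak R^{\rm HC}(n,\varepsilon')+\delta\quad\text{for every decision problem.}$$
The rule used with $N$ observations may depend on the problem. Lower bounds on $N_\delta^\square$ thus apply to all procedures.

### 2.3 Two elementary comparisons

**Proposition 1.** *Let $N\ge n$, and let $T'$ apply the rule $T$ to $n$ of the $N$ observations, drawn without replacement. Then*
$$R^{\rm HDC}(N,\varepsilon,T')\le R^{\rm HC}(n,\varepsilon,T)+\frac{2n}N,\qquad R^{\rm OC}(N,\varepsilon,T')\le R^{\rm HC}(n,\varepsilon,T)+\frac{2n}N+\frac{\varepsilon n^2}{2N}.$$

**Proposition 2.** *For each of HDC, PC, OC and AC, we have $N^\square_\delta\ge n/32$. If $n\varepsilon\ge32$, then $N_\delta^{\rm AC}=\infty$.*

*Proofs in Appendix A.*

Hence $N_\delta^{\rm HDC}$ is of order $n$, while no general transfer to AC is possible. For PC and OC, these propositions leave a gap between $n$ and $n+\varepsilon n^2$.

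## 3. Prior work

The iid model is due to Huber (1964). Blanc, Lange, Malik and Tan (2022) showed that subsampling converts a guarantee in this model into one against an adversary who adds points after seeing the data. Their sample size is polynomial in $n$ and in the logarithm of the size of the sample space. Blanc and Valiant (2024) extended this to general types of corruption and explicitly covered OC. In both papers, "oblivious" refers to iid corruption. They compare AC with iid corruption in total variation, so there is no conflict with Proposition 2. For OC, the best general bound we know is the quadratic one of Proposition 1, which follows from the urn estimates of Diaconis and Freedman (1980).

Several separations are known for particular problems. Canonne, Hopkins, Li, Liu and Narayanan (2023) separated OC from AC in Gaussian mean testing at vanishing contamination levels, and conjectured that HC and OC also differ there. We do not address the Gaussian conjecture, but we determine the largest gap between HC and OC over all problems. Acharya, Sun and Zhang (2021) proved that testing uniformity on $k$ letters under AC requires order $k$ observations, whereas order $k/\log k$ suffices for iid corruption. Section 5 shows that this gap already appears under OC. Vallinayagam, Pensia and Jog (2026) compare contamination models for two simple hypotheses. The example in Proposition 2, a rare letter that reveals the parameter, follows the mechanism by which Ben-David, Bie, Kamath and Lechner (2023) separated additive from subtractive corruption.

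Our proofs use moment matching for Poisson mixtures, familiar from the estimation of functionals (Valiant and Valiant, 2011; Wu and Yang, 2016). It usually supplies lower bounds, whereas here it defines the procedure. The testing lower bound combines Horn's copositive matrix (Hall and Newman, 1963) with an observation that goes back at least to Kemp and Kemp (1966): a formal Poisson mixture can be a probability distribution even when the mixing variable takes negative values.

## 4. Optimal sample sizes

### 4.1 Upper bound: deleting and duplicating observations

Suppose that the outliers are $\varepsilon N$ distinct points. A subsample of size $n$ contains about $\varepsilon n$ of them and repeats none. An iid sample that visits these points equally often has repetitions unless $N\gtrsim\varepsilon n^2$. This is the source of the quadratic term in Proposition 1. We supply the missing repetitions ourselves. Since the outliers are unknown, some inliers are duplicated too, and their copies are counted as additional outliers.

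Fix $\gamma\in(0,1/2]$ and an integer $D\ge1$. Set $\tau=\gamma/22$ and
$$q_0=\frac{\tau}{16D},\qquad q_j=\frac{j^2}{16D}\quad(1\le j\le D),\qquad w_j=\prod_{0\le i\le D,\ i\ne j}\frac{q_i}{q_i-q_j}.$$
Writing $w^\pm=\max(\pm w,0)$, define
$$\nu(r)=\frac{4n}{N}\bigg\{\mathbf 1(r=1)+\sum_{j=0}^D w_j^-\,\frac{q_j^{\,r-1}}{r!}\bigg\}\quad(r\ge1),\qquad \nu(0)=1-\sum_{r\ge1}\nu(r).$$
The filter $\mathcal F$ has two steps.

1. Put a random number of copies of each observation in a pool. These numbers are iid with law $\nu$.
2. Return $n$ points drawn from the pool without replacement. If the pool is too small, return an arbitrary sequence.

**Theorem 1.** *If $N\ge 2000\,nD/\gamma$, then $\nu$ is a probability distribution. Moreover, for every $\varepsilon\in[0,1/2]$, every decision problem and every rule $T$,*
$$R^{\rm OC}(N,\varepsilon,T\circ\mathcal F)\le\Big(1+\frac{9n}N\Big)\Big\{R^{\rm HC}(n,\varepsilon+\gamma,T)+n\varepsilon\gamma\,e^{-D}+2e^{-n\gamma/2}\Big\}.$$

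*Proof in Appendix B.*

The filter does not depend on $\varepsilon$, on the problem, or on the observed values. For fixed $\gamma$, the remainder can be made smaller than any given power of $1/n$ with $N=O(n\log n)$, so rates of convergence transfer as well. Applying the theorem to indicator losses also transfers the coverage and the diameter bound of a confidence region.

### 4.2 Matching lower bound

Two Huber samples whose levels differ by a small multiple of $\sqrt{\varepsilon/n}$ are close in total variation. A margin of this size is therefore always available, which explains the form of $\rho$ in (1). The resulting bound is optimal in all three parameters.

**Theorem 2.** *There are a universal constant $c>0$ and a constant $C_\delta$ depending only on $\delta\in(0,1/4]$ such that, for all $n\ge1$ and $0<\varepsilon\le\varepsilon'\le1/2$,*
$$c\,\bar N\le N_\delta^{\rm PC}\le C_\delta\,\bar N,\qquad c\,\bar N\le N_\delta^{\rm OC}\le C_\delta\,\bar N.$$
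*The lower bounds remain true if only problems with finite sample, parameter and action spaces are allowed.*

*Proof in Appendices B and C.*

### 4.3 Tests on the simplex

The loss behind Theorem 2 is built for the purpose of the proof. For fixed $\varepsilon$, it can be replaced by the error probability of a test. In a *testing problem*, the family is $\Delta^{k-1}$ and two disjoint subsets $\Theta_0,\Theta_1$ are given. The loss is one if $\theta\in\Theta_i$ and the decision is $1-i$, and zero otherwise. PC and OC then have the same risks.

**Theorem 3.** *For every $\varepsilon\in(0,1/2)$, there are positive constants $c,\rho_0,n_0$ with the following property. Let $n\ge n_0$, let $\varepsilon'\ge\varepsilon$ satisfy $\rho\le\rho_0$, and set $N=\lfloor c\,n\log n/\rho\rfloor$. Then there is a testing problem on $k\le N$ letters such that*
$$\mathfrak R^{\rm HC}(n,\varepsilon')\le0.05\qquad\text{and}\qquad\mathfrak R^{\rm OC}(N,\varepsilon)\ge0.45.$$

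*Proof in Appendix D.*

For $\varepsilon'=\varepsilon$, this gives hypotheses that can be distinguished with $n$ observations when the outliers are iid. At the same level, they cannot be distinguished with a constant times $n^{3/2}\log n$ observations when the outliers are only independent.

## 5. Illustration on uniformity testing

With a fixed margin, the logarithmic cost appears in a classical problem. Let $U_k$ be the uniform distribution on $k$ letters.

**Proposition 3.** *Fix $0<\varepsilon\le\varepsilon'<1/2$ and $\alpha\in(2\varepsilon',1)$. Let $\Theta_0=\{U_k\}$ and $\Theta_1=\{\theta:d_{\rm TV}(\theta,U_k)\ge\alpha\}$. There are $c,C>0$ such that, for all large $k$,*
$$\mathfrak R^{\rm HC}(\lceil Ck/\log k\rceil,\varepsilon')\le0.05\qquad\text{and}\qquad\mathfrak R^{\rm OC}(\lfloor ck\rfloor,\varepsilon)\ge0.45.$$

*Proof in Appendix A.*

For instance, with $\alpha=0.9$ and $k\to\infty$, a sublinear sample copes with 40% of iid outliers, while a sample of size $ck$ fails against 1% of oblivious ones. By Theorem 1, no problem has a gap of larger order between these two levels.

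## 6. Summary and conclusion

Measured against $n$ observations from Huber's model, the hierarchy has three tiers. The equivalent sample size is of order $n$ for HDC, of order $\bar N$ for PC and OC, and infinite for AC once $n\varepsilon\ge32$. In the middle tier, subsampling is optimal when $n\varepsilon\rho$ is bounded, and random duplication attains the optimal order in the remaining range.

Two refinements remain open. We have not determined whether tests attain the dependence on $\varepsilon$ in (1) as $\varepsilon\to0$. Our lower bounds also use alphabets that grow with $n$, and the optimal sample size for a prescribed $k$ is unknown.

## Appendix A. Proofs of the propositions

**Proof of Proposition 1.** Let $o\le\varepsilon N$ be the number of outliers. For an urn with $N$ balls of two colors, the color sequences of $n$ draws with and without replacement are within $2n/N$ in total variation (Diaconis and Freedman, 1980). At this cost, the outlier indicators of the subsample may be taken iid with mean $o/N$. Under HDC, the result is a Huber sample of level $o/N$.

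Under OC, condition on the outliers and let $J$ be the number of them in the subsample. First replace these $J$ points by iid draws from the $o$ outliers. This costs at most $\mathbf E[J(J-1)]/(2o)\le\varepsilon n^2/(2N)$. Then argue as for HDC. ∎

**Proof of Proposition 2.** We may assume $n\ge32$. For $\theta\in\{1,\dots,10n\}$, let $P_\theta$ give mass $8/n$ to $\theta$ and the rest to $0$. An action is a set of at most $n$ letters, and the loss is one if it misses $\theta$. Under HC, returning the observed letters has risk at most $(1-4/n)^n<0.02$.

If, for each $\theta$, the data are all zero with probability at least $3/4$, then every rule has average risk at least $(3/4)(9/10)>0.02+\delta$. This happens for clean data when $N\le n/32$. When $n\varepsilon\ge32$, it happens under AC for every $N$. Indeed, by Markov's inequality, with probability at least $3/4$ the letter $\theta$ occurs at most $\varepsilon N$ times, and the adversary can replace all its occurrences by $0$. ∎

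The following form of Le Cam's method serves for both testing lower bounds.

**Lemma 1.** *For each $i\in\{0,1\}$, generate a parameter $\theta$, an integer $M$ and a finite list of outliers, with any joint law. Given these, generate $M$ iid inliers from $P_\theta$. Pool all the points and draw $N$ of them without replacement. Assume that*

1. *the letter counts of the pool have the same law for $i=0$ and $i=1$;*
2. *for each $i$, with probability at least $1-\eta$, we have $\theta\in\Theta_i$, the pool has at least $N$ points, and at most $\varepsilon N$ outliers are drawn.*

*Then $\mathfrak R^{\rm OC}(N,\varepsilon)\ge1/2-\eta$.*

**Proof.** Return a fixed sequence when the pool is too small. The drawn points have the same law under both hypotheses, so the two error probabilities of any test $T$ add up to one. Condition on $\theta$, $M$, the outliers and the drawn indices. These determine the event in the second assumption, and on this event the data follow an OC law. Each error probability is thus at most $R^{\rm OC}(N,\varepsilon,T)+\eta$. ∎

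**Proof of Proposition 3.** Under HC, the sampling distribution is within $\varepsilon'$ of $U_k$ under the null. Under the alternative, it is at distance at least $\alpha-\varepsilon'>\varepsilon'$. The total variation distance to $U_k$ can be estimated with any fixed accuracy and confidence from $O(k/\log k)$ iid observations (Valiant and Valiant, 2011). This proves the first claim.

For the second, fix an integer $b$ with $1-2/b\ge\alpha$. Let $N=\lfloor\varepsilon k/(800b)\rfloor$ and $\lambda=2N/k$. Define a law $\nu_0$ on the nonnegative integers by $\nu_0(1)=0$ and $\nu_0(r)=(b\lambda)^r/(b\,r!)$ for $r\ge2$. Then $\nu_0(0)\ge1-b\lambda^2\ge e^{-\lambda}$, and the mean of $\nu_0$ is at most $2b\lambda^2$.

The convolution $f={\rm Poi}(\lambda)*\nu_0$ satisfies $f(r)\ge e^{-2\lambda}\lambda^r$ for $r\le1$ and $f(r)\ge e^{-\lambda}\nu_0(r)$ for $r\ge2$. Hence $f\ge b^{-1}{\rm Poi}(b\lambda)$, so there is a law $\nu_1$ with
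$$f=b^{-1}{\rm Poi}(b\lambda)+(1-b^{-1})\nu_1 .$$

Under the null, give each letter ${\rm Poi}(\lambda)$ inliers and a $\nu_0$-distributed number of outliers. Under the alternative, declare each letter active with probability $1/b$, and let $\theta$ be uniform on the active letters. Give each active letter ${\rm Poi}(b\lambda)$ inliers, and each other letter a $\nu_1$-distributed number of outliers. All these draws are independent.

In both cases, the counts are iid with law $f$ and the expected number of inliers is $k\lambda=2N$. The expected number of outliers is therefore the same, and at most $2b\lambda^2k\le\varepsilon N/100$. With probability tending to one, the pool has at least $N$ points and the number of active letters lies in $[1,2k/b]$, which puts $\theta$ in $\Theta_1$. By Markov's inequality, Lemma 1 applies with $\eta=0.05$. ∎

## Appendix B. Proofs of the upper bounds

**Proof of Theorem 1.** We show that the pool is nearly a Poisson process whose random intensity consists mostly of $P_\theta$.

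*Step 1: the weights.* The $w_j$ are the Lagrange weights for evaluating at zero a polynomial of degree at most $D$. Therefore
$$\sum_{j=0}^D w_jq_j^{\,r}=\mathbf 1(r=0),\qquad 0\le r\le D.\tag{2}$$
For $j\ge1$, direct computation gives
$$|w_j|=\frac{2\tau}{j^2-\tau}\,\frac{(D!)^2}{(D-j)!\,(D+j)!}=\frac{2\tau}{j^2-\tau}\prod_{i=1}^j\Big(1-\frac j{D+i}\Big)\le\frac{3\tau}{j^2}\,e^{-8q_j}.$$
By (2) with $r=0$, it follows that $0<w_0\le1+5\tau$. Consequently,
$$\sum_j w_j^-e^{q_j}\le5\tau,\qquad\sum_j|w_j|e^{q_j}\le1+11\tau,\qquad\sum_j|w_j|\,q_je^{2q_j}\le\tau.\tag{3}$$

Put $a=4n/N$. Let $\mu_\pm$ be the measure with mass $a\,w_j^\pm e^{q_j}/q_j$ at each $q_j$. By (3), the total mass of $\mu_+$ is at most $a(1+11\tau)/q_0\le20aD/\tau\le1$. Complete $\mu_+$ to a probability measure by an atom at zero. Also by (3), the number $p=\sum_{r\ge1}\nu(r)$ satisfies $a\le p\le4.5\,n/N<1/4$. Thus $\nu$ is a probability distribution.

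*Step 2: two representations of $\nu$.* By definition,
$$\nu(r)=a\mathbf 1(r=1)+\int e^{-q}\frac{q^r}{r!}\,\mu_-(dq),\qquad r\ge1.\tag{4}$$
Let $\tilde\nu=\int{\rm Poi}(q)\,\mu_+(dq)$. For $r\ge1$,
$$\tilde\nu(r)-\nu(r)=a\Big\{\sum_j w_j\frac{q_j^{\,r-1}}{r!}-\mathbf 1(r=1)\Big\}.$$
This vanishes for $r\le D+1$ by (2). Using $q_j\le D/16$ and (3), we get
$$d_{\rm TV}(\nu,\tilde\nu)\le a\tau\sum_{r\ge D}\frac{(D/16)^r}{r!}\le a\tau\,(e/16)^D\le a\tau e^{-D}.\tag{5}$$
We use (4) for the inliers and (5) for the outliers.

*Step 3: the inliers.* Fix $\theta$ and the outliers $x_1,\dots,x_o$, and put $N'=N-o\ge N/2$. The number of inliers that receive at least one copy is ${\rm Bin}(N',p)$. Since $N'p\ge1$ and $p\le1/4$, Stirling's bounds give, for every $j$,
$$\frac{\mathbf P({\rm Bin}(N',p)=j)}{\mathbf P({\rm Poi}(N'p)=j)}=\frac{\mathbf P({\rm Poi}(N'(1-p))=N'-j)}{\mathbf P({\rm Poi}(N')=N')}\le\frac{e^{1/(12N')}\sqrt{N'}}{\sqrt{\lfloor N'(1-p)\rfloor}}\le\frac{e^{p/12}}{\sqrt{1-2p}}\le1+2p.$$
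(Sharper bounds are in Dümbgen and Wellner, 2020.) The loss is nonnegative, so we may replace this binomial number by a Poisson one at the price of the factor $1+9n/N$.

The pairs (value, multiplicity) of the retained inliers then form a Poisson process with intensity $N'P_\theta\otimes\nu$, restricted to positive multiplicities. By (4), their contribution to the pool has the law of the union of two independent parts:

- a Poisson process with intensity $aN'P_\theta$;
- ${\rm Poi}(V_l)$ copies of each $Y_l$, where the pairs $(Y_l,V_l)$ form a Poisson process with intensity $N'P_\theta\otimes\mu_-$.

*Step 4: the outliers.* By (5), at an additive cost of $o\,a\tau e^{-D}\le n\varepsilon\gamma e^{-D}$, we may give each $x_i$ a ${\rm Poi}(W_i)$ number of copies, with the $W_i$ iid from $\mu_+$. Conditionally on all the $(Y_l,V_l)$ and $W_i$, the pool is now a Poisson process with intensity
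$$aN'P_\theta+\Xi,\qquad\Xi=\sum_lV_l\,\delta_{Y_l}+\sum_{i=1}^oW_i\,\delta_{x_i}.$$

Let $\xi$ be the total mass of $\Xi$. From $e^q-1\le q+q^2e^q/2$ and (3),
$$\log\mathbf Ee^\xi\le N'\!\int(e^q-1)\,d\mu_-+o\!\int(e^q-1)\,d\mu_+\le ao+11.5\,aN\tau\le ao+3n\gamma .$$
Hence $\xi\le ao+4n\gamma$ with probability at least $1-e^{-n\gamma}$. On this event,
$$\frac{\xi}{aN'+\xi}\le\frac{ao+4n\gamma}{aN+4n\gamma}\le\varepsilon+\gamma,$$
so the normalized intensity is a Huber contamination of $P_\theta$ at level $\varepsilon+\gamma$.

Conditionally on the intensity, the size of the pool is Poisson with mean at least $2n$. It is smaller than $n$ with probability at most $(2/e)^n\le e^{-n\gamma/2}$. Given that it is at least $n$, the returned points are iid from the normalized intensity. Adding up the errors proves the theorem. ∎

**Proof of the upper bounds in Theorem 2.** It suffices to treat OC. Let $A_\delta\ge1$ be a large constant. If $n\varepsilon\rho\le A_\delta$, then $n+\varepsilon n^2\le C_\delta\bar N$, and Proposition 1 applies.

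Otherwise, set $t=(\delta/4)\sqrt{\varepsilon/n}$ and $\gamma=\min(1/2,\varepsilon'-\varepsilon+t)$, so that $\delta\rho/4\le\gamma\le\rho$. The Kullback–Leibler divergence of ${\rm Ber}(\varepsilon'+t)$ from ${\rm Ber}(\varepsilon')$ is at most $2t^2/\varepsilon$. Pinsker's inequality, applied to the outlier indicators, gives
$$R^{\rm HC}(n,\varepsilon+\gamma,T)\le R^{\rm HC}(n,\varepsilon'+t,T)\le R^{\rm HC}(n,\varepsilon',T)+\delta/4 .$$
Apply Theorem 1 with $D=\lceil\log(4n\varepsilon\rho/\delta)\rceil$ and $N=\lceil2000\,nD/\gamma+72n/\delta\rceil\le C_\delta\bar N$. For $A_\delta$ large enough, each of the two remainders is at most $\delta/4$. The prefactor adds at most another $\delta/4$. ∎

## Appendix C. Proof of the general lower bound

For a real $D\ge1$, let $K=e^D$ and
$$s_D(q)=\frac{\sin^2\sqrt{Dq}}{Dq},\qquad\psi(r)=(-D)^r\,\frac{2^{2r+1}\,r!}{(2r+2)!},$$
with $s_D(0)=1$.

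**Lemma 2.** *We have $\psi(0)=1$ and $(r+1)|\psi(r)|\le K$. For $Z\sim{\rm Poi}(q)$,*
$$\mathbf E\,\psi(Z)=e^{-q}s_D(q),\qquad\text{and}\qquad 1-s_D(q)\ge Dq\,s_D(q)/8 .$$

**Proof.** The inequality $\binom{2r+2}{r+1}\ge4^{r+1}/(2r+2)$ gives $(r+1)|\psi(r)|\le D^r/r!\le K$. The expectation follows from the power series of $\sin^2y/y^2$. The last claim reads $1-\sin^2y/y^2\ge(\sin^2y)/8$. It is clear for $y\ge2$, and for $0<y\le2$ it follows from $0\le\sin y/y\le1-2y^2/15$. ∎

Set $\varphi(0)=\varphi(1)=0$ and $\varphi(r)=-r\psi(r-1)$ for $r\ge2$, so that $|\varphi|\le K$. By Lemma 2, the functions
$$u(q):=\mathbf E[\mathbf 1(Z=1)-\varphi(Z)]=qe^{-q}s_D(q),\qquad g(q):=\mathbf E\,\varphi(Z)=qe^{-q}(1-s_D(q))$$
satisfy
$$0\le u(q)\le q,\qquad\frac D8\,u(q)^2\le g(q)\le q.\tag{6}$$

**Proof of the lower bounds in Theorem 2.** Here $c$ and $C$ denote universal constants that may change from line to line. Let $A$ be a large universal constant, chosen last. If $n\varepsilon<A$, then $\bar N\le(1+A)n$ and Proposition 2 suffices. Assume $n\varepsilon\ge A$ and, again by Proposition 2, $N\ge n/32$. Put
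$$m=n/2,\qquad x=m\varepsilon\rho,\qquad D=\max\{1,\tfrac14\log x\},\qquad o=\lfloor\varepsilon N\rfloor .$$
Since $\rho\le1$ and $\rho m\ge\sqrt{\varepsilon m/2}\ge1$, we have
$$K^2\le8+\sqrt x,\qquad K^2+\sqrt{m\varepsilon'}\le C\rho m,\qquad K\sqrt{1+x}\le C(\varepsilon m)^{3/4}.\tag{7}$$

*Step 1: the decision problem.* Let $k_0=1000(N^2+n^2)$ and $k=N+1000\,nk_0$. The parameter is a pair $\theta=(S,B)$ of disjoint subsets of $\{1,\dots,k\}$, of sizes $k_0$ and $o$. The law $P_\theta$ is uniform on $S$. (Spreading an arbitrarily small mass over $B$ would make $\theta$ identifiable, with an arbitrarily small change in the risks.)

An action is a vector $z$ of $k$ nonnegative integers with sum at most $n$. For a set $E$ of letters, write
$$I(E)=\#\{j\in E:z_j=1\},\qquad J(E)=\#\{j\in E:z_j\ge2\},\qquad\Phi(E)=\sum_{j\in E}\varphi(z_j),$$
and let $Y=\Phi(B)^++J(B)+K^2$. For a constant $C_0$ fixed in Step 2, the loss is zero if the following conditions hold, and one otherwise:

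(a) $I(S)\ge m(1-\varepsilon')-C_0\sqrt m$ and $I(S)-\Phi(S)\ge m/4$;

(b) $I(B)+\max\{J(S\cup B),\,\Phi(S)/2\}\le m(\varepsilon+C_0\rho)$;

(c) $I(B)-\Phi(B)\le C_0\big(\sqrt{o/D}+K\big)\sqrt Y$.

*Step 2: the risk under HC is at most $0.1$.* Return the counts of the first ${\rm Poi}(m)$ observations, or the zero vector if this number exceeds $n$. The latter has probability at most $1/m$. Apart from this event, $z$ counts two independent groups of points. There are $M\sim{\rm Poi}(m(1-\varepsilon'))$ uniform draws from $S$. There are also independent outlier counts $Z_j\sim{\rm Poi}(q_j)$, where now $q_j=m\varepsilon'Q(\{j\})$. Write $q(E)=\sum_{j\in E}q_j$.

With probability at least $0.999$, no inlier coincides with another point. We work on this event. We use Chebyshev's inequality a bounded number of times, with constants that make the total failure probability at most $0.05$.

First, $I(S)\ge M\ge m(1-\varepsilon')-C\sqrt m$. Since $u\ge0$, we also have, for large $A$,
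$$I(S)-\Phi(S)=M+\sum_{j\in S}\{\mathbf 1(Z_j=1)-\varphi(Z_j)\}\ge m/2-CK\sqrt m\ge m/4 .$$
This gives (a).

Next, $I(B)+J(S\cup B)\le\sum_jZ_j\le m\varepsilon'+C\sqrt{m\varepsilon'}$. Moreover,
$$I(B)\le q(B)+C\sqrt{m\varepsilon'},\qquad\Phi(S)\le q(S)+CK\sqrt{q(S)}\le2q(S)+CK^2 .$$
Together with $q(B)+q(S)\le m\varepsilon'$ and (7), this gives (b).

Finally, let $U$, $G$ and $W$ be the sums over $j\in B$ of $u(q_j)$, $g(q_j)$ and $\mathbf P(Z_j\ge2)$. Then
$$I(B)-\Phi(B)\le U+CK\sqrt{U+G+W},\qquad G\le\Phi(B)+CK\sqrt W,\qquad W\le J(B)+C\sqrt W .$$
The last two inequalities imply $G+W\le CY$. Since $K\sqrt U\le U+K^2$, the first gives $I(B)-\Phi(B)\le CU+CK\sqrt Y$. By (6) and Cauchy–Schwarz, $U^2\le8oG/D$. This gives (c). All three conditions thus hold for a universal $C_0$.

*Step 3: the risk under OC.* Draw $\theta$ uniformly. Let the outliers be the letters of $B$, once each, and shuffle the sample. This is a mixture of OC laws. With probability at least $0.999$, the $N$ observed letters are distinct. Condition on this event, on the data, and on the output $z$ of an arbitrary rule.

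Let $E$ be the set of observed letters. Conditionally, $B$ is a uniform subset of $E$ of size $o$, and $S\cap E=E\setminus B$. The rest of $S$ is uniform outside $E$. Hence $z$ vanishes on $S\setminus E$ with probability at least $0.999$.

Let $\beta=o/N$ and $\kappa=\beta/(1-\beta)$. For fixed numbers $f_j$, the sum $\sum_Bf_j$ has mean $\beta\sum_Ef_j$ and variance at most $\beta\sum_Ef_j^2$. Also,
$$\sum_Bf_j-\kappa\sum_{E\setminus B}f_j=\frac1{1-\beta}\Big(\sum_Bf_j-\beta\sum_Ef_j\Big).$$
By the inequalities of Chebyshev and Markov, with probability at least $0.9$,
$$|I(B)-\kappa I(S)|\le C\sqrt{\varepsilon m},\qquad|\Phi(B)-\kappa\Phi(S)|\le CK\sqrt{\varepsilon J(E)},\qquad J(B)\le C\varepsilon J(E).\tag{8}$$

Suppose that (8) and (a)–(c) all hold. We have $\varepsilon/2\le\kappa\le2\varepsilon$ and $\kappa\ge\varepsilon/(1-\varepsilon)-4/N$. The first part of (a) therefore gives $I(B)\ge\varepsilon m-C\rho m$. By (b), both $J(E)$ and $\Phi(S)$ are at most $C\rho m$. Then (8) and (7) give $Y\le C(1+x)$.

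The second part of (a), together with (8), bounds $I(B)-\Phi(B)$ from below, while (c) bounds it from above. Using (7), we obtain
$$\frac{\varepsilon m}8-C(\varepsilon m)^{3/4}\le I(B)-\Phi(B)\le C\sqrt{\frac{o(1+x)}D}+C(\varepsilon m)^{3/4}.$$
For large $A$, this forces $o\ge cD(\varepsilon m)^2/(1+x)$, and hence
$$N\ge c\,\frac n\rho\,\frac{Dx}{1+x}\ge c'\,\frac n\rho\,\log(1+n\varepsilon\rho).$$
For any smaller $N$, the loss equals one on the event (8), so that $\mathfrak R^{\rm OC}(N,\varepsilon)\ge0.85>0.1+\delta$. Together with Proposition 2, this proves the bound for OC. For PC, add the $k$ point masses to the family and assign them zero loss. ∎

## Appendix D. Proof of the lower bound for tests

Index the coordinates of $\mathbb R^5$ modulo 5, and write $\langle t\rangle=\sum_it_i$. Horn's matrix $H$ has entries $H_{i,i\pm1}=-1$, and all its other entries equal $1$. It satisfies $x^\top Hx\ge0$ for $x\in\mathbb R_+^5$. Indeed, by cyclic symmetry we may assume $x_5\ge x_4$, and
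$$x^\top Hx=(x_1-x_2+x_3+x_4-x_5)^2+4x_2x_4+4x_3(x_5-x_4).$$
Huber's outliers can only increase Poisson intensities, so the increments they produce obey this inequality. The next lemma allows oblivious outliers to imitate increments that violate it.

**Lemma 3.** *There is a finitely supported random vector $t\in[-1/2,1]^5$ such that $\mathbf E[t^\top Ht]<0$ and $z\mapsto\mathbf E\,e^{t^\top(z-\mathbf 1)}$ is the generating function of a probability distribution $\nu_*$ on $\{0,1,\dots\}^5$.*

**Proof.** The function is entire and equals one at $z=\mathbf 1$. It is a generating function provided that $\mathbf E[t^re^{-\langle t\rangle}]\ge0$ for all multi-indices $r$.

Let $\Sigma$ have entries $\Sigma_{ii}=7/4$, $\Sigma_{i,i\pm1}=1$, and zero elsewhere. Its eigenvalues $7/4+2\cos(2\pi j/5)$ are positive, and ${\rm tr}(H\Sigma)=-5/4$. Let $\zeta$ be uniform on the ten vectors $\pm\sqrt5\,\Sigma^{1/2}e_i$. Set $t_\circ=\sigma\zeta+4\sigma^2\mathbf 1$ for a small $\sigma>0$. Then
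$$\mathbf E[t_\circ^{\,r}e^{-\langle t_\circ\rangle}]=\begin{cases}\sigma^2/4+O(\sigma^3),&r=e_i,\\ \sigma^2\Sigma_{ij}+O(\sigma^3),&r=e_i+e_j,\\ O(\sigma^3)\ \text{uniformly in }r,&\langle r\rangle\ge3.\end{cases}$$
All these quantities are at least $-C\sigma^3$ for a single constant $C$. Let $t=\mathbf 1$ with probability $e^5C\sigma^3$, and $t=t_\circ$ otherwise. Every coefficient is now nonnegative, and $\mathbf E[t^\top Ht]=-5\sigma^2/4+O(\sigma^3)<0$ for small $\sigma$. ∎

Fix such a vector. Put $\chi=-\frac12\mathbf E[t^\top Ht]>0$ and $\bar t=\mathbf E\langle t\rangle\in[0,5]$. The total count under $\nu_*$ has mean $\bar t$ and finite variance.

**Proof of Theorem 3.** The constants $C$ and those implicit in $O(\cdot)$ and $\asymp$ depend only on $\varepsilon$. We choose $c$, then $\rho_0\le1/2-\varepsilon$, then $n_0$, in Step 5. Note that $n^{-1/2}=O(\rho)$ and that $N/n\to\infty$ as $n\to\infty$.

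*Step 1: the hypotheses.* Set
$$L=2N,\qquad\varepsilon_1=\varepsilon-n^{-1/2},\qquad b=\Big\lfloor\frac{L\min(\varepsilon,\,1/2-\varepsilon)}{10}\Big\rfloor,\qquad w=\varepsilon_1L-b\bar t\ge0 .$$
The alphabet consists of one common letter and two halves, numbered $0$ and $1$. Each half has $b$ blocks of five letters and one spare letter, so $k=10b+3\le N$.

Under hypothesis $i$, half $i$ is called *flat* and the other half *rough*. Given $t_1,\dots,t_b$ in the support of $t$, define weights $\Lambda\ge0$ as follows.

- In the flat half, each block has weights $\mathbf 1$, and the spare letter has weight $0$.
- In the rough half, block $j$ has weights $\mathbf 1+t_j$, and the spare letter has weight $w$.
- The common letter has weight $L-10b-2\varepsilon_1L$.

The total weight is $|\Lambda|=(1-\varepsilon_1)L+\sum_j(\langle t_j\rangle-\bar t)$. Let $\Theta_i$ consist of the vectors $\Lambda/|\Lambda|$ for which
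$$\Big|\sum_j(\langle t_j\rangle-\bar t)\Big|\le L/\sqrt n,\qquad\sum_jt_j^\top Ht_j\le-\chi b.\tag{9}$$

*Step 2: the risk under OC.* Draw the $t_j$ as independent copies of $t$. By Chebyshev's inequality, (9) holds with probability tending to one. Draw independent Poisson inlier counts with means $\Lambda$. Independently, add outliers to the flat half, with law $\nu_*$ on each block and ${\rm Poi}(w)$ on the spare letter.

The blocks of both halves are now independent, with the same generating function $\mathbf E\,e^{(\mathbf 1+t)^\top(z-\mathbf 1)}$. Both spare letters have ${\rm Poi}(w)$ counts. The law of the counts is therefore the same under the two hypotheses.

The pool has $L+O_P(\sqrt L)$ points, of which $\varepsilon_1L+O_P(\sqrt L)$ are outliers. The fraction of outliers among $N$ points drawn from it is $\varepsilon_1+O_P(N^{-1/2})$. Since $N/n\to\infty$, this is at most $\varepsilon$ with probability tending to one. Lemma 1 gives $\mathfrak R^{\rm OC}(N,\varepsilon)\ge0.45$ for large $n$.

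*Step 3: the test under HC.* Let $m=n/4$. Except with probability tending to zero, the data supply two independent samples of sizes ${\rm Poi}(m)$. Their counts $z$ and $z'$ are independent Poisson variables with mean vector $q=m\{(1-\varepsilon')\theta+\varepsilon'Q\}$. Define the known number
$$\lambda=\frac{m(1-\varepsilon')}{(1-\varepsilon_1)L+L/\sqrt n}.$$
Then $\lambda L=m+O(\rho m)$. By (9), we have $q=\lambda\Lambda+y$, where $y\ge0$ has total mass $\varepsilon m+O(\rho m)$.

Let $m_*=\lambda(5b+\varepsilon_1L-L/\sqrt n)$. Call a half *full* if its total count in $z$ is at least $m_*-10\sqrt m$. If exactly one half is full, the test declares it rough. Otherwise it declares rough the half with the smaller score, defined in Step 4.

By symmetry, assume that half $0$ is flat. Half $1$ has $q$-mass at least $m_*$, so it is full with probability at least $0.99$. If half $0$ has $q$-mass below $m_*-20\sqrt m$, it is full with probability at most $0.01$, and we are done. In the remaining case, the $y$-mass of half $0$ is at least $\varepsilon m-C\rho m$, and thus
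$$y(\text{half }1)\le C\rho m.\tag{10}$$
It remains to show that, under (10), half $1$ has the smaller score with probability tending to one.

*Step 4: the score.* Take $D=(\log n)/20$ in Lemma 2, so that $K^4=n^{1/5}$. Then $D\lambda\asymp\rho/c$, which will be small. Let
$$v(q)=1-e^{-q}s_D(q),\qquad h(q)=v(q)-v(\lambda),\qquad\hat h(r)=1-\psi(r)-v(\lambda).$$
The function $\sin^2(\sqrt x)/x$ is entire and has a bounded derivative on $[0,\infty)$. Hence $0\le v\le1$, $v'(0)=1+D/3$, $|v'|\le CD$ on $[0,\infty)$, and $|v''|\le CD^2$ on $[0,2/D]$. Moreover, $v$ increases on $[0,\pi^2/D]$ and is at least $1-\pi^{-2}$ afterwards. For small $D\lambda$, it follows that
$$h(q)\ge0\quad\text{for all }q\ge\lambda.\tag{11}$$

The score of a block with counts $z,z'$ and mean vector $q\in\mathbb R^5_+$ is
$$\sum_{i,j}H_{ij}\,\hat h(z_i)\,\hat h(z_j')+\mathbf 1(z\ne0,\ z'\ne0).$$
By Lemma 2, its mean is $F(q)+p^2$, where $F(q)=\sum_{i,j}H_{ij}h(q_i)h(q_j)$ and $p=1-e^{-\langle q\rangle}$.

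We have $|\hat h|\le2K$ and $|\hat h(0)|\le CK\lambda$. Also $\lambda^2\le Cp$, because every block has $\langle q\rangle\ge\lambda$. Hence $\mathbf E\,\hat h(z_i)^2\le CK^2p$, and the block score has second moment at most $CK^4p^2$.

The score $Z_i$ of half $i$ is the sum of its block scores. If $W_i$ is the sum of $p^2$ over these blocks, then ${\rm Var}(Z_i)\le CK^4W_i$.

*Step 5: comparing the scores.* Put $V=bD^2\lambda^2\asymp D\rho n/c$. On block $j$ of the rough half, $q=\lambda(\mathbf 1+t_j)+y_j$. The bounds on $v'$ and $v''$ give
$$F(q)\le v'(0)^2\lambda^2\,t_j^\top Ht_j+CD^3\lambda^3+CD\langle y_j\rangle,\qquad p^2\le C\lambda^2+2\langle y_j\rangle .$$
Summing over the blocks and using (9) and (10), we get
$$\mathbf EZ_1\le-\frac{\chi V}9+CV\Big(\frac\rho c+\frac1{D^2}+c\Big),\qquad W_1\le CV .$$
Choose $c$ small, then $\rho_0$ small, then $n_0$ large. We can ensure that $D\lambda$ is as small as Step 4 requires, that $\mathbf EZ_1\le-\chi V/10$, and that $V\ge\sqrt n$. Then
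$$\mathbf P(Z_1\ge-\chi V/20)\le CK^4/V\le Cn^{-3/10}.$$

On the blocks of the flat half, every coordinate of $q$ is at least $\lambda$, whatever $Q$ is. By (11) and the inequality for Horn's matrix, $F(q)\ge0$ on each block. Thus $\mathbf EZ_0\ge W_0$, and
$$\mathbf P(Z_0\le-\chi V/20)\le\frac{CK^4W_0}{(W_0+\chi V/20)^2}\le\frac{CK^4}V\le Cn^{-3/10}.$$
Therefore $Z_1<Z_0$ with probability tending to one, uniformly over all $\theta\in\Theta_0$ and $Q$ satisfying (10). The test has risk at most $0.05$ for large $n$. In particular, $\Theta_0$ and $\Theta_1$ are disjoint. ∎
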